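# Nearly Optimal Posterior Quadrature via Convex Optimization and Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mesa, Ma and Coleman fit a polynomial transport map from the prior to the posterior by solving a convex program on $n$ i.i.d. prior samples. We ask what happens if posterior expectations are computed from the images of those same samples. For smooth, strongly log-concave distributions in fixed dimension, we prove that the error is bounded by the *square* of the estimation rate of the map. With a suitable degree, it is $n^{-1+\epsilon}$ uniformly over smooth test functions. No choice of $n$ equally weighted points improves the exponent $-1$. By contrast, infinitely many fresh samples pushed through the same map leave an error of order $n^{-1/2}$. The faster rate also holds for Bayes decisions with smooth losses, for the normalization constant and for the information gain, and it applies to Bayesian logistic regression.

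## I. Introduction

A Bayesian analysis starts from a prior $p(x)$ and a likelihood $p(y|x)$, and ends with integrals against the posterior $q(x)=p(x)p(y|x)/\beta_y$. Posterior means, predictive probabilities and expected losses are usually computed as

$$\int f(x)q(x)\,dx\;\approx\;\frac1n\sum_{i=1}^n f(Z_i).\tag{1}$$

Independent posterior draws are often regarded as the ideal choice of $Z_i$. Their error is of order $n^{-1/2}$.

Kim, Mesa, Ma and Coleman [1], building on El Moselhy and Marzouk [2], produce the $Z_i$ with a transport map. They draw $X_1,\dots,X_n$ from the prior, fit a map $\hat S$ to these points by convex optimization, and treat transported prior samples as posterior draws. This leaves a choice. One can transport new samples, or one can take $Z_i=\hat S(X_i)$. The second option looks like evaluating a model on its training set. How much accuracy does it cost?

We show that it gains accuracy, and that no equally weighted points do substantially better.

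### A. Related work

The guarantee in [1] concerns consistency and gives no rate. For variational objectives with fixed draws and finitely many parameters, the standard error theory gives $n^{-1/2}$ [3].

The closest precedent is Durbin's theorem [4]. When a fixed number of parameters is estimated efficiently, the empirical process of the residuals loses its component along the scores. The program of [1] is a maximum likelihood problem whose residuals are the $\hat S(X_i)$. Durbin's effect, however, changes the limiting variance and leaves the rate at $n^{-1/2}$ for a general test function. The same is true of moment matching [5]. The idea that stationarity makes a point set exact on a space of test functions appears in [6] and [7].

Rates beyond $n^{-1/2}$ are known by other means. Control variates achieve them with unequal, possibly negative weights [8], [9]. Stein kernel thinning achieves nearly $1/n$ with equal weights, but selects its $n$ points from about $n^2$ candidates [10]. Quasi-Monte Carlo points can be pushed through an exact map [11], or through a fitted map followed by importance weighting [12]. We use only $n$ i.i.d. inputs, with no weights and no selection. To our knowledge, no rate beyond $n^{-1/2}$ has been proved for the training samples of a transport map.

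### B. Optimal transport framework

The program sees the prior only through its samples. If too many of them fall in one region, the fitted map spreads that region out. For fresh samples this distortion is an error of order $n^{-1/2}$. For the training samples it is the correction they need.

The proof turns this cancellation into an exact divergence identity, a form of Neyman orthogonality [13]. The main difficulty is that the degree must grow with $n$. Polynomials of high degree are poorly controlled in the tails of the prior, and the program constrains the Jacobian only at the samples. We therefore avoid any uniform estimate on the Jacobian error.

### C. Our contribution

Suppose the map has degree $k$, each coordinate uses $K$ basis functions, and the log-densities and test functions have $s+2$ derivatives. Section II proves that, up to logarithms, the error of (1) with $Z_i=\hat S(X_i)$ is at most

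$$r=\frac Kn+k^{-2s}.\tag{2}$$

It also proves a central limit theorem for fresh samples and a lower bound for all equal-weight rules. Section III applies these results to Bayesian inference. Section IV discusses their limits.

## II. General quadrature theorem

### A. Problem setup

Let $X_1,\dots,X_n$ be i.i.d. from $P$. We write $Ph=\int h\,dP$ and $P_nh=\frac1n\sum_i h(X_i)$. The Jacobian of $g$ is $J_g$, the centered ball of radius $R$ is $B_R$, and $|\cdot|$ is the Euclidean norm of a vector or tensor.

**Assumption 1.** The distributions $P$ and $Q$ on $\mathbb R^d$ have densities $p=e^{-U}$ and $q=e^{-V}$, with $\nabla^2U,\nabla^2V\succeq\alpha I$ for some $\alpha>0$. For some integer $s>d/2$, the functions $U,V$ are $C^{s+2}$, and their derivatives of orders $2,\dots,s+2$ are bounded.

Our test functions, which may grow quadratically, are

$$\mathcal F=\{f\in C^{s+2}:\ |\nabla f(0)|\le1,\ \ \sup|\nabla^jf|\le1\text{ for }2\le j\le s+2\}.$$

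Let $\mathcal P_k$ be the polynomials of degree at most $k\ge1$, and let $K=\dim\mathcal P_k=\binom{d+k}{d}$. We assume $K\le n$. The program solved in [1] is

$$\boxed{\ \mathbf{D(K,n)}\qquad \max_{S\in\mathcal P_k^d}\ P_n\big[-V(S)+\log\det J_S\big]\quad\text{s.t.}\quad J_S(X_i)\succ0,\ \ i=1,\dots,n.\ }$$

Here $\succ0$ means symmetric and positive definite. The solution does not depend on the normalization of $q$. The projection applied afterwards in [1] does not change the values at the $X_i$, and we omit it.

**Example 1.** Let $d=k=1$ and $P=Q=N(0,1)$. The solution is $\hat S(x)=(x-\bar X)/\hat\sigma$, where $\bar X$ and $\hat\sigma^2$ are the empirical mean and variance. The points $\hat S(X_i)$ have mean exactly $0$ and variance exactly $1$. Fresh samples have mean $-\bar X/\hat\sigma$.

The derivative of the integrand of the objective in the direction $g$ is

$$\mathcal A_Sg=\operatorname{tr}(J_S^{-1}J_g)-\nabla V(S)\cdot g.$$

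**Lemma II.1.** *Almost surely, $\mathbf{D(K,n)}$ has a unique solution $\hat S$. With $\hat{\mathcal A}=\mathcal A_{\hat S}$,*

$$P_n\hat{\mathcal A}\hat S=0,\qquad P_n\hat{\mathcal A}\nabla\pi=0\quad\text{for all }\pi\in\mathcal P_{k+1}.\tag{3}$$

*Proof.* Since $n\ge K$, almost surely no nonzero element of $\mathcal P_k$ vanishes at every $X_i$. So the objective is strictly concave. It tends to $-\infty$ at infinity and at the boundary of the feasible set, which contains the identity. Hence the maximizer exists and is unique. The feasible set is open in the space of maps whose Jacobians are symmetric at the samples. This space contains $\hat S$ and every $\nabla\pi$, which gives (3). ∎

From now on $\ell=\log n$. Positive constants $c,C$ depend only on $U,V,d,s$, and $n$ exceeds such a constant. We write $a\lesssim b$ for $a\le\ell^Cb$. A function is *tame of order $m$* if it is $C^m$ and its derivatives of orders $0,\dots,m$ are bounded by $C(1+|x|)^C$. All bounds are uniform over $f\in\mathcal F$.

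### B. Two Stein operators

Let $S^*=\nabla\varphi$, with $\varphi$ convex, be the Brenier map from $P$ to $Q$. Put $J=J_{S^*}$ and $\mathcal A=\mathcal A_{S^*}$.

**Definition II.2.** An operator $\Lambda g=\operatorname{tr}(NJ_g)+b\cdot g$ is a *Stein operator* if $N$ and $b$ are tame of order $s$ and $p\,\Lambda g=\operatorname{div}(pNg)$ for every $C^1$ field $g$.

In particular, $P\Lambda g=0$ whenever $g$ and $J_g$ grow polynomially.

**Lemma II.3.** *We have $cI\preceq J\preceq CI$, the function $\varphi$ is tame of order $s+3$, and $\mathcal A$ is a Stein operator with $N=J^{-1}$. For each $f\in\mathcal F$ there is a function $u$, tame of order $s+2$, such that*

$$\mathcal A\nabla u=f(S^*)-Qf.\tag{4}$$

*Proof.* Caffarelli's contraction theorem [14] states that the Brenier map is $\sqrt{\beta/\alpha}$-Lipschitz if $\nabla^2U\preceq\beta I$ and $\nabla^2V\succeq\alpha I$. Applied to $S^*$ and its inverse, it bounds $J$ on both sides. Brenier potentials between positive, locally Hölder densities on $\mathbb R^d$ are locally $C^{2,a}$ [15]. So $\varphi$ is a classical solution of

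$$\log\det\nabla^2\varphi=V(\nabla\varphi)-U.$$

The bounds on $J$ make this concave equation uniformly elliptic. Fix $x_0$ and put $\rho=(1+|x_0|)^{-1}$. Subtract the tangent plane of $\varphi$ at $x_0$, rescale $B(x_0,\rho)$ to the unit ball, and divide by $\rho^2$. The rescaled data $U(x_0+\rho\,\cdot)$ and $V(S^*(x_0)+\rho\,\cdot)$ have derivatives of orders $1,\dots,s+2$ that are locally bounded, uniformly in $x_0$. The Evans–Krylov estimate [16, Chs. 6, 8] and repeated Schauder estimates give a uniform interior $C^{s+3,a}$ bound. Scaling back shows that $\varphi$ is tame.

Next, $pJ^{-1}=q(S^*)\operatorname{adj}J$, and $\operatorname{adj}J$ is divergence free by Piola's identity. The product rule gives $\operatorname{div}(pJ^{-1}g)=p\,\mathcal Ag$.

Put $Lu=\mathcal A\nabla u$ and $h=f(S^*)-Qf$. Then $Ph=0$ and $|h|\le C(1+|x|^2)$. The Poincaré inequality for $P$ and the Lax–Milgram theorem give a solution of $Lu=h$ with $\|u\|_{H^1(P)}\le C$. By interior regularity it is classical, and it is bounded by a constant on each fixed ball.

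Normalize $\varphi\ge0$. Outside a fixed ball $B$,

$$L\varphi=d-\nabla V(S^*)\cdot S^*\le-c(1+|x|^2).$$

So for a large constant $A$, each function $v=\pm u-A(1+\varphi)$ satisfies $v\le0$ on $B$ and $Lv\ge0$ outside $B$. Testing against $v_+\in H^1(P)$ gives $P[\nabla v_+\cdot J^{-1}\nabla v_+]\le0$, so $v_+=0$. Thus $|u|\le C(1+|x|^2)$. Schauder estimates on the balls $B(x_0,\rho)$ now show that $u$ is tame. ∎

By (4), the expression $f(S)-Qf-\mathcal A_S\nabla u$ vanishes at $S=S^*$. Its derivative there in the direction $g$ is

$$\mathcal Bg=\operatorname{tr}(J^{-1}\nabla^2u\,J^{-1}J_g)+\big(\nabla f(S^*)+\nabla^2V(S^*)\nabla u\big)\cdot g.$$

The next lemma is the cancellation behind the main theorem.

**Lemma II.4.** *$\mathcal B$ is a Stein operator.*

*Proof.* Its coefficients are tame by Lemma II.3. Let $F=\nabla u\circ(S^*)^{-1}$, which is $C^2$. Wherever $J_S$ is invertible, the chain rule gives

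$$\mathcal A_S(F\circ S)=(\operatorname{div}F-\nabla V\cdot F)(S).$$

Taking $S=S^*$ shows that $\operatorname{div}F-\nabla V\cdot F=f-Qf$. Therefore, for $S_t=S^*+tg$,

$$f(S_t)-Qf-\mathcal A_{S_t}\nabla u=\mathcal A_{S_t}(F\circ S_t-F\circ S^*).$$

Fix $x$ and differentiate at $t=0$. This gives $\mathcal Bg=\mathcal A(\nabla^2u\,J^{-1}g)$, so $p\,\mathcal Bg=\operatorname{div}(pJ^{-1}\nabla^2u\,J^{-1}g)$. ∎

### C. Sampling inequalities for polynomials

We now show that Stein operators nearly average to zero over the samples, even when applied to the random field $\hat S-S^*$. In this subsection we assume $r\le\ell^{-C_0}$, where $C_0$ is chosen below.

Choose $R=C\sqrt\ell$ so that $P(B_R^c)\le n^{-3}$ and $p\le n^{-2}$ outside $B_R$. We use two classical facts. First, by the simultaneous Jackson theorem [17], after a cutoff and rescaling, each $v$ that is tame of order $m\le k$ has an approximant $v_k\in\mathcal P_k$ with

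$$|\nabla^j(v-v_k)|\lesssim k^{j-m}\quad\text{on }B_{2R},\qquad 0\le j\le m.\tag{5}$$

Second, the Chebyshev and Markov inequalities for polynomials give

$$|\pi(x)|\le\big(C(1+|x|)\big)^m\int_{B_1}|\pi|,\qquad\pi\in\mathcal P_m,\ m\ge1.\tag{6}$$

For $v\in\{\varphi,u\}$, use (5) with $m=s+2$ and put $e_v=\nabla(v-v_k)$. Fix $\varepsilon=\ell^{C_1}\sqrt r$ so large that, on $B_{2R}$, we have $|e_v|+|J_{e_v}|\le\varepsilon$, and $|b-b_k|\le\varepsilon$ for every tame coefficient $b$ used below. Define

$$\Omega=4k\ell^3,\qquad\tau=\frac{\ell^2\Omega^d}{n},\qquad\bar p=\max(p,\tau),\qquad\sigma=\frac{\tau}{\bar p},\qquad w=\sqrt{\sigma/\ell}+\varepsilon.$$

The samples resolve the length $1/\Omega$ in the region where $p\ge\tau$. Note that $1/n\le\tau\lesssim r$. Choose $C_0$ so large that

$$k\ge\ell,\qquad\tau\le1/\ell,\qquad\varepsilon\le\ell^{-1/2},\qquad\text{and hence}\quad w\le2\ell^{-1/2}.$$

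The function $\log\bar p$ is $C\sqrt\ell$-Lipschitz. So $\bar p$ changes by a factor less than $2$ over a distance $1/\ell$.

Call $G$ *band-limited* if it is continuous and integrable, and its Fourier transform is supported in $[-\Omega,\Omega]^d$.

**Lemma II.5.** *There is a smooth $\chi:\mathbb R^d\to[0,1]$ such that $\chi\pi$ and $(\partial_j\chi)\pi$ are band-limited for all $\pi\in\mathcal P_{2k}$, and*

$$1-\chi\le C\sigma,\qquad|\nabla\chi|^2\le C\ell\sigma.\tag{7}$$

*For each fixed $A$ and all large $n$,*

$$\int_{\{p<2\tau\}}(\chi+|\nabla\chi|)\big(A(1+|x|)\big)^{2k}dx\le n^{-5}.\tag{8}$$

*Proof.* Let $\chi_0$ equal $0$ where $p\le4\tau$, equal $1$ where $p\ge8\tau$, and be affine in $\log p$ in between. Then $|\nabla\chi_0|\le C\sqrt\ell$. Let $\theta$ be the probability density proportional to

$$\prod_{j=1}^d\Big(\frac{\sin(\ell^3x_j)}{\ell^3x_j}\Big)^{4k},$$

and put $\chi=\chi_0*\theta$. The density $\theta$ is band-limited. The product is at least $c$ on $[-1/\Omega,1/\Omega]^d$, so

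$$\theta(x)\le C\Omega^d\big(\ell^3|x|/\sqrt d\big)^{-4k}.$$

Where $p\ge16\tau$, this gives $1-\chi+|\nabla\chi|\le C\sqrt\ell\int_{|z|>1/\ell}\theta\le n^{-5}$. Elsewhere $\sigma\ge1/16$. Since $\sigma\ge c/n$ everywhere, (7) follows.

If $p(x)<2\tau$, the distance $t$ from $x$ to $\operatorname{supp}\chi_0\subset B_R$ is at least $1/\ell$. Hence $1+|x|\le\ell^2t$, and

$$\chi(x)+|\nabla\chi(x)|\le n^2\big(\ell(1+|x|)/\sqrt d\big)^{-4k}.$$

Since $k\ge\ell$, this proves (8) and the required integrability. Finally, multiplication by a polynomial does not enlarge the Fourier support. ∎

The proof of part (c) below uses the oscillation method from irregular sampling theory [18].

**Lemma II.6.** *With probability at least $1-1/n$, all $X_i$ lie in $B_R$ and the following hold.*

*(a) $(P_n+P)\sigma\lesssim r$. Hence $P_n(w^2+1-\chi+|\nabla\chi|^2)\lesssim r$.*

*(b) If $h\in C^s$ is supported in $B_{2R}$ and $|\nabla^jh|\lesssim k^{j-s}$ for $0\le j\le s$, then $|(P_n-P)h|\lesssim r$.*

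*(c) For every band-limited $G$, with $t(G)=\int_{\{p<2\tau\}}|G|$,*

$$P|G|\le CP_n|G|+Ct(G),\qquad|(P_n-P)G|\le CP_n(w|G|)+Ct(G).$$

*Proof.* We use five events, each with failure probability at most $n^{-2}$. The first is that all samples lie in $B_R$.

(a) We have $0\le\sigma\le1$ and $P\sigma=\int\min(p,\tau)\le\tau|B_R|+n^{-3}$. Bernstein's inequality gives $P_n\sigma\le2P\sigma+C\ell/n$. Now use (7).

(b) Consider the Hilbert norm $\|h\|^2=\int|\hat h(\xi)|^2(1+|\xi|/k)^{2s}d\xi$. The hypothesis gives $\|h\|\lesssim k^{-s}$. Since $s>d/2$, point evaluations have dual norm at most $Ck^{d/2}$. By Hoeffding's inequality in Hilbert space, $P_n-P$ has dual norm at most $C\sqrt{K\ell/n}$. Finally, $k^{-s}\sqrt{K/n}\le r$.

(c) Fix a real even kernel $\kappa$ whose Fourier transform equals $1$ on $[-1,1]^d$ and which satisfies $|\kappa|+|\nabla\kappa|\le Ce^{-\sqrt{|x|}}$. The inverse transform of a Gevrey bump of order $3/2$ will do. Put

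$$\kappa_\Omega(x)=\Omega^d\kappa(\Omega x),\qquad\psi(x)=\Omega^de^{-\sqrt{\Omega|x|}}.$$

Then $G=G*\kappa_\Omega$. The mass of $\psi$ outside $B_{1/\ell}$ is at most $n^{-2}$, and $1/n\le\bar p\le C$. Therefore

$$\psi*\bar p^{\,\gamma}\le C\bar p^{\,\gamma},\qquad\gamma\in\{\tfrac12,1\}.\tag{9}$$

Let $\nu(x)=(P_n-P)\kappa_\Omega(x-\cdot)$. Each summand is bounded by $C\Omega^d$, and by (9) its variance is at most $C\Omega^d\bar p(x)$. Bernstein's inequality gives

$$|\nu(x)|\le C\sqrt{\tau\bar p(x)/\ell}$$

simultaneously on an $n^{-4}$-net of $B_{2R}$. The bound extends to $B_{2R}$ because $\nu$ is $Cn^2$-Lipschitz. It holds outside $B_{2R}$ because there $|\nu|\le Cn^{-2}$. Hence

$$|(P_n-P)G|=\Big|\int G\nu\Big|\le C\sqrt{\tau/\ell}\int|G|\,\bar p^{1/2}.\tag{10}$$

Now tile $\mathbb R^d$ by cubes of side $c_0/\Omega$, where $c_0\le1$. Call a cube good if it meets $\{p\ge2\tau\}$. On a good cube $I$ we have $p=\bar p$ and $nP(I)\ge c_0^d\ell^2$. By Chernoff's bound, $P_n(I)\ge P(I)/2$ for all good cubes at once.

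Since $\nabla G=G*\nabla\kappa_\Omega$, every $x\in I$ satisfies

$$|G(x)|\le\inf_I|G|+Cc_0\,(|G|*\psi)(x),$$

with $C$ independent of $c_0$. Multiply by $\bar p^{\,\gamma}$, integrate over the good cubes, and use (9). This gives

$$\int|G|\bar p^{\,\gamma}\le4P_n(|G|\bar p^{\,\gamma-1})+Cc_0\int|G|\bar p^{\,\gamma}+Ct(G).$$

For small $c_0$ the middle term is absorbed. The case $\gamma=1$ is the first claim. The case $\gamma=\frac12$, together with (10), gives the second. ∎

Write $\Delta=\hat S-S^*$. Then $\Delta=\Delta_k-e_\varphi$, where $\Delta_k=\hat S-\nabla\varphi_k$ belongs to $\mathcal P_k^d$. Let $\chi_R$ be a fixed smooth bump, rescaled to equal $1$ on $B_R$ and to be supported in $B_{2R}$.

**Lemma II.7.** *On the event of Lemma II.6, let $\zeta\in\{\chi,\partial_1\chi,\dots,\partial_d\chi\}$, let $b$ be tame of order $s$, let $\Lambda\in\{\mathcal A,\mathcal B\}$ have leading coefficient $N$, and let $v\in\{\varphi,u\}$. Then*

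$$\int_{B_1}|\pi|\le CP(\chi|\pi|)\le CP_n(\chi|\pi|)\qquad(\pi\in\mathcal P_{2k}),\tag{11}$$

$$|(P_n-P)(\zeta b\pi)|\le CP_n\big[w(1+|b|)(\chi+|\zeta|)|\pi|\big]\qquad(\pi\in\mathcal P_k),\tag{12}$$

$$|P_n\Lambda e_v|\lesssim r,\tag{13}$$

$$|P_n(\chi\Lambda\Delta)|\le CP_n\big[\chi w(1+|N|)|J_\Delta|\big]+\ell^C\Big(\sqrt{r\,P_n|\Delta|^2}+r\Big).\tag{14}$$

*Proof.* The first inequality in (11) holds because $\chi p\ge c$ on $B_1$. By (6) and (8), $t(\chi\pi)\le n^{-5}\int_{B_1}|\pi|$. This term is absorbed in Lemma II.6(c), which gives the second inequality.

For (12), write $b=b_k+(b-b_k)$. Apply the second inequality of Lemma II.6(c) to $\zeta b_k\pi$. On $B_R$, the remainder contributes at most $\varepsilon(P_n+P)|\zeta\pi|$, to which the first inequality applies. All other terms are bounded by integrals of $C|\zeta\pi|(1+|b|+|b_k|)$ over $\{p<2\tau\}$. By (6), (8) and (11), they total at most $\ell^Cn^{-5}P_n(\chi|\pi|)\le\varepsilon P_n(\chi|\pi|)$.

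For (13), let $h=\Lambda(\chi_Re_v)$. Then $Ph=0$ and $P_nh=P_n\Lambda e_v$. By (5), Lemma II.6(b) applies to $h$.

For (14), note that

$$\Lambda(\chi\Delta_k)=\chi\Lambda\Delta_k+\nabla\chi\cdot N\Delta_k$$

has $P$-mean zero. Applying (12) to each scalar term gives

$$|P_n(\chi\Lambda\Delta_k)|\le CP_n\big[\chi w(1+|N|)|J_{\Delta_k}|\big]+\ell^CP_n\big[(w+|\nabla\chi|)|\Delta_k|\big].$$

Cauchy–Schwarz and Lemma II.6(a) give (14) with $\Delta_k$ in place of $\Delta$. Replacing $\Delta_k$ by $\Delta$ on the right costs $\lesssim\varepsilon\sqrt r\lesssim r$. On the left it costs $|P_n(\chi\Lambda e_\varphi)|$, which is $\lesssim r$ by (13) and Lemma II.6(a). ∎

### D. Reusing the training samples

**Theorem II.8.** *Under Assumption 1 there is a constant $C$ with the following property. Let $n\ge C$, $k\ge1$ and $K\le n$, and put $Z_i=\hat S(X_i)$. With probability at least $1-1/n$,*

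$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(Z_i)-Qf\Big|\le(\log n)^C\Big(\frac Kn+k^{-2s}\Big).$$

*On the same event, $\frac1n\sum_i|Z_i-S^*(X_i)|^2$ obeys the same bound.*

*Proof.* The first identity in (3) says that $P_n[\nabla V(\hat S)\cdot\hat S]=d$. Hence $P_n|\hat S|^2\le C$. If $r>\ell^{-C_0}$, this already proves both claims when all samples lie in $B_R$. So assume $r\le\ell^{-C_0}$, and work on the event of Lemma II.6. All pointwise statements below are made at the sample points.

*Step 1: an energy.* Write $\hat J=J_{\hat S}$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M=J^{-1/2}\hat JJ^{-1/2}$. Put

$$E=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j},\qquad H=|\Delta|^2+\chi E+(1-\chi)\operatorname{tr}\hat J^{-1},\qquad\bar H=P_nH.$$

Both $|\lambda_j-1|$ and $|\lambda_j^{-1}-1|$ are at most $\sqrt E+E$. With (7), this gives

$$\chi|J_\Delta|\le C(\sqrt H+H),\qquad|\hat J^{-1}-J^{-1}|\le C(\sqrt H+H+\sigma).\tag{15}$$

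We also have the exact identity

$$\hat J^{-1}-J^{-1}+J^{-1}J_\Delta J^{-1}=J^{-1/2}(M+M^{-1}-2I)J^{-1/2},\tag{16}$$

whose right side has norm at most $CE$.

*Step 2: approximate stationarity.* Let $v\in\{\varphi,u\}$. By (3),

$$P_n\hat{\mathcal A}\nabla v=P_n\mathcal Ae_v+P_n(\hat{\mathcal A}-\mathcal A)e_v.$$

Bound the first term by (13). For the second, use (15) and the Lipschitz continuity of $\nabla V$. We obtain

$$|P_n\hat{\mathcal A}\nabla v|\le C\varepsilon\big(\sqrt{\bar H}+\bar H\big)+\ell^Cr.\tag{17}$$

Since $P_n\hat{\mathcal A}\hat S=0$, the same bound holds for $|P_n\hat{\mathcal A}\Delta|$.

*Step 3: the energy is small.* Strong convexity of $V$ gives two pointwise inequalities:

$$\mathcal A\Delta-\hat{\mathcal A}\Delta=E+\big(\nabla V(\hat S)-\nabla V(S^*)\big)\cdot\Delta\ \ge\ E+\alpha|\Delta|^2,$$

$$-\hat{\mathcal A}\Delta=\operatorname{tr}(\hat J^{-1}J)-d+\nabla V(\hat S)\cdot\Delta\ \ge\ c\operatorname{tr}\hat J^{-1}+\tfrac\alpha2|\Delta|^2-C\ell.$$

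The second uses $|\nabla V(S^*)|^2\le C\ell$ on $B_R$. It needs no upper bound on $\hat J$, which makes it suitable for the tails. Adding the two with weights $\chi$ and $1-\chi$ gives

$$cH\le\chi\mathcal A\Delta-\hat{\mathcal A}\Delta+C\ell(1-\chi).$$

Average over the samples, and apply (14), (15), (17) and Lemma II.6(a). The leading coefficient $J^{-1}$ of $\mathcal A$ is bounded by a constant. Also $\varepsilon\le w\le2\ell^{-1/2}$ and $P_nw^2\lesssim r$. Therefore

$$c\bar H\le C\ell^{-1/2}\bar H+\ell^C\big(\sqrt{r\bar H}+r\big).$$

For large $n$ the first term is absorbed, and $\bar H\lesssim r$. This proves the second claim. Substituting into (14) and (17) gives

$$|P_n(\chi\mathcal A\Delta)|+|P_n(\chi\mathcal B\Delta)|+|P_n\hat{\mathcal A}\Delta|+|P_n\hat{\mathcal A}\nabla u|\lesssim r.\tag{18}$$

*Step 4: cancellation.* Let $\Xi=f(\hat S)-Qf-\hat{\mathcal A}\nabla u$. By (18), it is enough to show $|P_n\Xi|\lesssim r$. Equation (4) gives

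$$\Xi=f(\hat S)-f(S^*)-\operatorname{tr}\big((\hat J^{-1}-J^{-1})\nabla^2u\big)+\big(\nabla V(\hat S)-\nabla V(S^*)\big)\cdot\nabla u.$$

The tensors $\nabla^2f$, $\nabla^2V$ and $\nabla^3V$ are bounded. So Taylor's theorem and (16) give

$$|\Xi-\mathcal B\Delta|\lesssim|\Delta|^2+E,\qquad|\Xi|\lesssim1+|\Delta|^2+\operatorname{tr}\hat J^{-1}.$$

With weights $\chi$ and $1-\chi$, these combine to $|\Xi-\chi\mathcal B\Delta|\lesssim H+1-\chi$. Averaging and using (18) completes the proof. ∎

**Remark 1.** The choice $k\asymp n^{1/(2s+d)}$ gives the rate $n^{-2s/(2s+d)}$, up to logarithms. This beats $n^{-1/2}$ for every $s>d/2$, and the exponent tends to $-1$ as $s\to\infty$. The points $S^*(X_i)$ are exact i.i.d. draws from $Q$. For large $s$, the program moves them by little more than $n^{-1/2}$ in root mean square, and this small movement cancels their sampling error.

### E. Fresh samples and a lower bound

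Averaging over infinitely many fresh samples gives $Pf(\hat S)$. To leading order, its error is the Monte Carlo error of $n$ exact draws, with the opposite sign.

**Theorem II.9.** *On the event of Theorem II.8, every $f\in\mathcal F$ with $|f|\le1$ satisfies*

$$\Big|\big(Pf(\hat S)-Qf\big)+\big(P_nf(S^*)-Qf\big)\Big|\lesssim r.$$

*In particular, if $r\le n^{-1/2-\delta}$ for some fixed $\delta>0$, then*

$$\sqrt n\,\big(Pf(\hat S)-Qf\big)\ \Longrightarrow\ N(0,\operatorname{Var}_Qf).$$

*Proof.* We may assume $r\le\ell^{-C_0}$. The quantity to be bounded equals

$$\big(P_nf(\hat S)-Qf\big)-(P_n-P)\big[f(\hat S)-f(S^*)\big].$$

Theorem II.8 controls the first term. Let $b=\nabla f(S^*)$, which is bounded because $f$ and $\nabla^2f$ are. On all of $\mathbb R^d$,

$$\big|f(\hat S)-f(S^*)-\chi\,b\cdot\Delta_k+\chi_R\,b\cdot e_\varphi\big|\le C\big(\chi|\Delta_k|^2+\varepsilon^2+\sigma\big).$$

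Inside $B_R$ this follows from Taylor's theorem and (7). Outside $B_R$ it holds because $\sigma=1$ there.

The right side has mean $\lesssim r$ under $P_n$. The same holds under $P$, by (11) with $\pi=|\Delta_k|^2$. Finally, applying $P_n-P$ to the two linear terms gives quantities of size $\lesssim r$, by (12) and Lemma II.6(b) respectively. The limit law follows from the central limit theorem for $P_nf(S^*)$. ∎

The exponent $-1$ cannot be improved, even by points chosen with full knowledge of $Q$.

**Theorem II.10.** *For all large $n$ there are $f_1,f_2\in\mathcal F$ such that all $z_1,\dots,z_n\in\mathbb R^d$ satisfy*

$$\max_{j=1,2}\Big|\frac1n\sum_{i=1}^nf_j(z_i)-Qf_j\Big|\ge\frac{c}{n(\log n)^{(s+2)/2}}.$$

*Proof.* Let $\rho=\ell^{-1/2}$. By continuity there is a point $z_0$ with $Q(B(z_0,2\rho))=1/(2n)$. Since $Q$ has Gaussian tails, $|z_0|\le C\sqrt\ell$. So $q$ varies by a bounded factor on this ball.

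Take a smooth $h$ with values in $[0,1]$, equal to $1$ on $B_1$ and supported in $B_2$. Put $h_j(z)=h(j(z-z_0)/\rho)$. Then $Qh_1\le1/(2n)$ and $Qh_2\ge c/n$.

If some $z_i$ lies in $B(z_0,\rho)$, the average of $h_1$ is at least $1/n$. Otherwise the average of $h_2$ is zero. In both cases one error is at least $c/n$. Take $f_j=c\rho^{s+2}h_j$. ∎

## III. Sample Reuse and Bayesian Inference

### A. Problem setup

Let $P$ be the prior and $Q$ the posterior given $y$.

**Assumption 2.** The function $-\log p$ is strongly convex and $-\log p(y|\cdot)$ is convex. Both are smooth, and each of their derivatives of order at least two is bounded.

Then Assumption 1 holds for every $s>d/2$. As in [1] and [2], define

$$T(S,x)=\log p(y|S(x))+\log p(S(x))+\log\det J_S(x)-\log p(x).$$

This differs from the integrand of $\mathbf{D(K,n)}$ by a term that does not involve $S$, and $T(S^*,x)=\log\beta_y$ for all $x$.

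### B. Bayes decisions and information gain

**Theorem III.1.** *Suppose Assumption 2 holds. Fix $0<\epsilon<\frac12$, and set*

$$k=\lceil n^{\epsilon/(d+2)}\rceil,\qquad s=\lceil(d+2)/(2\epsilon)\rceil,\qquad Z_i=\hat S(X_i).$$

*For all large $n$, with probability at least $1-1/n$, each of the following is at most $n^{-1+\epsilon}$:*

1. *the error of (1), uniformly over $f\in\mathcal F$;*
2. *the excess posterior loss of any action minimizing $\frac1n\sum_il(a,Z_i)$, provided $l(a,\cdot)\in\mathcal F$ for every action $a$;*
3. *the error of $P_nT(\hat S,\cdot)$ as an estimate of $\log\beta_y$;*
4. *the error of $\frac1n\sum_i\log p(y|Z_i)-P_nT(\hat S,\cdot)$ as an estimate of the information gain $D(Q\|P)$.*

*Proof.* We have $k^{-2s}\le1/n$, so $kr\le Cn^{-1+\epsilon(d+1)/(d+2)}$. It therefore suffices to show that each quantity is $\lesssim kr$. Item 1 is Theorem II.8. The excess loss in item 2 is at most twice the uniform error in item 1.

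For item 3, let $\Theta=T(\hat S,\cdot)-\log\beta_y$. At the samples, concavity gives

$$\hat{\mathcal A}\Delta\le\Theta\le\mathcal A\Delta.$$

By (18), $P_n\Theta\ge-\ell^Cr$. For the upper bound, (11) gives $\int_{B_1}|\hat S|\le C$. Then (6) and Markov's inequality for polynomials give $|\hat J|\le\ell^{Ck}$ on $B_R$. Since $V$ is bounded below, $\Theta\le\ell^Ck$ at every sample. Hence

$$P_n\Theta\le P_n(\chi\mathcal A\Delta)+\ell^Ck\,P_n(1-\chi)\lesssim kr.$$

Item 4 follows because $D(Q\|P)=Q\log p(y|\cdot)-\log\beta_y$, and $\log p(y|\cdot)$ is a constant multiple of an element of $\mathcal F$. ∎

**Example 2.** In logistic regression with a Gaussian prior, one of the main models in [1], the negative log-likelihood is

$$\sum_j\big[\log(1+e^{a_j\cdot x})-c_j\,a_j\cdot x\big].$$

Assumption 2 holds for every finite data set. A single convex program therefore gives posterior means, covariances, predictive probabilities, $\log\beta_y$ and the information gain, all with error $O(n^{-1+\epsilon})$. By Theorem II.9, predictive probabilities computed from fresh samples have error of order $n^{-1/2}$, even in the limit of infinitely many such samples.

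## IV. Discussion

The convex program of [1] returns a point set as well as a map. For smooth posterior expectations the point set is the more accurate of the two, and its rate is within $n^\epsilon$ of the best possible for equal weights. Using it requires no computation beyond the fit.

The results have limits. The dimension is fixed, we have not tracked how the constants depend on it, and the program is assumed to be solved exactly. The test functions are smooth, so indicator losses and quantiles are not covered. Neither are Laplace priors or posteriors with bounded support. For a fixed finite $s$, the bounds of Theorems II.8 and II.10 do not match. It remains open whether the term $K/n$ can be reduced, and whether reuse also beats $n^{-1/2}$ for posterior probabilities of half-spaces.

## References

[1] S. Kim, D. Mesa, R. Ma, and T. P. Coleman, "Tractable fully Bayesian inference via convex optimization and optimal transport theory," arXiv:1509.08582, 2015.

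[2] T. El Moselhy and Y. Marzouk, "Bayesian inference with optimal maps," *J. Comput. Phys.*, vol. 231, 2012.

[3] R. Giordano, M. Ingram, and T. Broderick, "Black box variational inference with a deterministic objective: Faster, more accurate, and even more black box," *J. Mach. Learn. Res.*, vol. 25, 2024.

[4] J. Durbin, "Weak convergence of the sample distribution function when parameters are estimated," *Ann. Statist.*, vol. 1, 1973.

[5] P. Boyle, M. Broadie, and P. Glasserman, "Monte Carlo methods for security pricing," *J. Econ. Dyn. Control*, vol. 21, 1997.

[6] Q. Liu and D. Wang, "Stein variational gradient descent as moment matching," in *NeurIPS*, 2018.

[7] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates, "Stationary MMD points for cubature," preprint, 2025.

[8] C. J. Oates, M. Girolami, and N. Chopin, "Control functionals for Monte Carlo integration," *J. R. Stat. Soc. B*, vol. 79, 2017.

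[9] F. Portier and J. Segers, "Monte Carlo integration with a growing number of control variates," *J. Appl. Probab.*, vol. 56, 2019.

[10] L. Li, R. Dwivedi, and L. Mackey, "Debiased distribution compression," in *ICML*, 2024.

[11] I. Klebanov and T. J. Sullivan, "Transporting higher-order quadrature rules: Quasi-Monte Carlo points and sparse grids for mixture distributions," arXiv:2308.10081, 2023.

[12] S. Liu, "Transport quasi-Monte Carlo," arXiv:2412.16416, 2024.

[13] V. Chernozhukov *et al.*, "Double/debiased machine learning for treatment and structural parameters," *Econom. J.*, vol. 21, 2018.

[14] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000. For the form used here, see also A. V. Kolesnikov, "Mass transportation and contractions," arXiv:1103.1479.

[15] D. Cordero-Erausquin and A. Figalli, "Regularity of monotone transport maps between unbounded domains," *Discrete Contin. Dyn. Syst.*, vol. 39, 2019.

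[16] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[17] T. Bagby, L. Bos, and N. Levenberg, "Multivariate simultaneous approximation," *Constr. Approx.*, vol. 18, 2002.

[18] H. G. Feichtinger and K. Gröchenig, "Irregular sampling theorems and series expansions of band-limited functions," *J. Math. Anal. Appl.*, vol. 167, 1992.
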